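# A Short Proof of the G-Computation Formula for Functional Longitudinal Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatments and confounders are monitored continuously, they can influence each other at every instant, and identification arguments based on a joint density no longer apply. Ying (2024a) stated a g-computation formula for dynamic treatment regimes in this setting. We show that the statement is false as printed, because its sequential randomization assumption permits ordinary unmeasured confounding. The accumulated confounding over windows of length $\eta$ must be small compared with $\eta$, and the start of follow-up needs separate control. With these corrections, each of which we show to be needed, we give a short proof based on stopping one bounded sequence. It covers stochastic and dynamic regimes, death, censoring and an infinite horizon. It requires no bound on the inverse probability weights and no stochastic calculus.

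## 1 Introduction

A central task of longitudinal causal inference is to predict outcomes under a treatment rule from data in which the rule was not enforced. In discrete time, the g-computation formula of Robins (1986) does this by replacing the treatment factors of the likelihood. Intensive care records and wearable sensors instead produce functional longitudinal data (FLD), which have infinitely many such factors.

Ying (2024a) proposed to replace the factors on a finite partition of time and then refine the partition. The main result, Theorem 1 there, says that the limit identifies the mean counterfactual outcome under a dynamic treatment regime (DTR). That preprint describes itself as a draft. Its posted version contains no proof and points to the treatment of static regimes in Ying (2022).

We settle the statement in three steps.

1. We show that **the theorem cannot be proved as printed**. Two models can satisfy its assumptions, share an observed distribution, and have counterfactual means $1/2$ and $1/3$.
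2. We correct the randomization assumption. The printed condition $\int\varepsilon(t,\eta)\,dt\to0$ needs a factor $1/\eta$, together with two conditions at time zero. No weaker rate is sufficient.
3. We prove the full conclusion under the corrected assumption. We use the weak, mean-based form of randomization, so one argument also covers the total variation form.

The difficulty is that confounding errors are assumed small under the observed law, whereas they accumulate under the intervened law. The weights linking these laws can be unbounded. We therefore stop accumulating errors just before their total exceeds $\delta$. It then suffices that the total be small *in probability*, and absolute continuity preserves this property.

Sections 2 and 3 give the notation and the estimand, including our reading of points left open in Ying (2024a). Section 4 states the assumptions and formulas, and Section 5 explains why the corrections are needed. Section 6 reviews related work and Section 7 concludes. Appendix A contains the whole proof of the main theorem, and Appendix B verifies the examples.

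## 2 Preliminaries

The study runs over $[0,\infty)$ on a Polish probability space. We use the following processes.

1. $A(t)$ and $L(t)$ are the censoring-free treatment and covariates, held constant after the time of death $T$. The outcome $Y(t)$ is a component of $L(t)$. Histories through time $t$ are written $\bar A(t),\bar L(t)$, and whole paths $\bar A,\bar L,\bar Y$.
2. $C$ is the censoring time, set to $\infty$ if death comes first. We observe $C$ and the paths up to $C$.
3. $W$ is a random element of a standard Borel space that carries all the counterfactuals. The covariate path under treatment $\bar a$ is $\bar L_{\bar a}=\bar L_{\bar a}(W)$, jointly measurable in $(\bar a,W)$. Its history through $t$ depends on $\bar a$ only through $\bar a(t)$.
4. $\mathscr F_t=\sigma\{\bar A(t),\bar L(t)\}$, and $\mathscr F_{0-}$ is trivial. For $s<t$, put $\mathscr F_{s,t}=\sigma\{\mathscr F_s,\bar A(t)\}$.

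We also adopt three conventions.

1. Path spaces are Polish and closed under stopping, and the coordinates generate their Borel sets. Paths that agree with $\bar y$ on intervals $[0,s_n]$, $s_n\to\infty$, converge to $\bar y$. Continuous or càdlàg paths with values in a Polish space qualify.
2. Conditional distributions are fixed probability kernels, defined at every history. A kernel that draws a longer history extends the one it is given. We write $\|\mu-\mu'\|_{\rm TV}=\sup_B|\mu(B)-\mu'(B)|$.
3. A partition $\Delta$ is a sequence $0=t_0<\dots<t_K=\infty$, with $t_{-1}=0-$. Its last gap is always infinite, so we define its mesh $|\Delta|$ as the maximum of the finite gaps and $1/t_{K-1}$.

## 3 Causal Parameters of Interest

A *discrete regime* consists of a partition and probability kernels
$$
g_j=\mathbb G\{d\bar a(t_j)\mid\bar a(t_{j-1}),\bar l(t_{j-1})\},\qquad 0\le j\le K.
$$
A subject follows it by drawing $\bar a(t_j)$ from $g_j$ with fresh randomness, and then responding with $\bar l(t_j)=\bar L_{\bar a}(t_j)$. A DTR $\mathbb G$ supplies a discrete regime for each $\Delta$, whose outcome path we call $\bar Y_{\mathbb G,\Delta}$. The kernels may be deterministic or stochastic, and may depend on the observed-data distribution.

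Let $\bar Y_{\mathbb G}$ have the limiting law of $\bar Y_{\mathbb G,\Delta}$ as $|\Delta|\to0$. For a bounded continuous function $\nu$, the parameter of interest is
$$
\mathbb E\{\nu(\bar Y_{\mathbb G})\}. \tag{1}
$$

## 4 Identification

### 4.1 Identification assumptions

The observed data determine the kernels
$$
k_j=\mathbb P\{d\bar l(t_j)\mid\bar a(t_j),\bar l(t_{j-1}),C>t_j\},
$$
where $C>t_K$ means $C=\infty$. Let $\mathbb P_{\mathbb G,\Delta}$ be the law of the paths drawn successively from $g_0,k_0,\dots,g_K,k_K$, with $C=\infty$.

The first four assumptions correspond to Assumptions A.1–A.4 and 4 of Ying (2024a).

**Assumption 1 (Intervenable).** As $|\Delta|\to0$, the law of $\bar Y_{\mathbb G,\Delta}$ converges in total variation, and $\|\mathbb P_{\mathbb G,\Delta}-\mathbb P_{\mathbb G}\|_{\rm TV}\to0$ for a probability measure $\mathbb P_{\mathbb G}$.

Ying sets conditional laws to zero where they are undefined. Completing them to probability kernels changes $\mathbb P_{\mathbb G,\Delta}$ by at most its missing mass. That mass tends to zero, so the limit is unaffected.

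**Assumption 2 (Positivity).** $\mathbb P_{\mathbb G}\ll\mathbb P$. Equivalently, as measures on paths, $\mathbb P_{\mathbb G}\ll\mathbb P(\,\cdot\,,C=\infty)$.

**Assumption 3 (Consistency).** Almost surely $\bar Y=\bar Y_{\bar A}$, and likewise for each covariate on which $\mathbb G$ depends.

The clause about covariates links the inputs of a dynamic regime to the data. Ying's full consistency, $\bar L=\bar L_{\bar A}$, implies both clauses.

**Assumption 4 (Conditionally independent censoring).** The process $S(t)=\mathbb P(C>t\mid\bar A,\bar L)$ is $\mathscr F_t$-adapted and absolutely continuous in $t$, with $S(0)=1$.

This holds when the full-data censoring hazard depends only on the past, since then $S(t)=\exp\{-\int_0^t\lambda_C(s\mid\mathscr F_s)\mathbf 1(T>s)\,ds\}$. Ying's conventions also allow the censoring indicator to be absorbed into $A$. That reading is the special case of ours in which $S\equiv1$ and $\mathbb G$ keeps the indicator at zero.

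To measure confounding, put $\mu_{\mathbb G'}(w)=\mathbb E\{\nu(\bar Y_{\mathbb G'})\mid W=w\}$ for a discrete regime $\mathbb G'$. Let $d_{s,t}$ be a random variable such that, outside one null set,
$$
\Big|\int\mu_{\mathbb G'}(w)\,\{\mathbb P(dw\mid\mathscr F_{s,t})-\mathbb P(dw\mid\mathscr F_s)\}\Big|\le d_{s,t}
\quad\text{for all }\mathbb G'. \tag{2}
$$
This is our reading of the weak form, Assumption A.5 of Ying (2024a). The *total variation form*, Assumption 1 there, corresponds to the choice
$$
d_{s,t}=(\sup\nu-\inf\nu)\,\|\mathbb P(dw\mid\mathscr F_{s,t})-\mathbb P(dw\mid\mathscr F_s)\|_{\rm TV},
$$
which always satisfies (2). In either form, the printed requirement is that $\mathbb E\,d_{t,t+\eta}$ be less than a bounded function $\varepsilon(t,\eta)$ with
$$
\int_0^\infty\varepsilon(t,\eta)\,dt\to0\qquad(\eta\to0). \tag{3}
$$
We replace it by the following.

**Assumption 5 (Sequential randomization, corrected).** We have $d_{0-,0}=0$ and $\mathbb E\,d_{t,t+\eta}\le\varepsilon(t,\eta)$ for all $t\ge0$ and $\eta>0$, where $\varepsilon$ is measurable and
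$$
\lim_{\eta\to0}\varepsilon(0,\eta)=0,\qquad
\liminf_{\eta\to0}\frac1\eta\int_0^\infty\varepsilon(t,\eta)\,dt=0. \tag{4}
$$

The factor $1/\eta$ is the number of windows per unit time. The other two conditions exclude confounding at, and immediately after, baseline.

### 4.2 Identification formulas

Write $\mathbb E_{\mathbb G}$ for expectation under $\mathbb P_{\mathbb G}$. The initial value of Ying's g-computation process is $H_{\mathbb G}(0-)=\mathbb E_{\mathbb G}\{\nu(\bar Y)\}$.

**Theorem 1 (G-computation formula).** *Under Assumptions 1–5,*
$$
\mathbb E\{\nu(\bar Y_{\mathbb G})\}=H_{\mathbb G}(0-).
$$
*If Assumption 5 holds in total variation form, then the law of $\bar Y_{\mathbb G}$ is the law of $\bar Y$ under $\mathbb P_{\mathbb G}$.*

The theorem expresses (1) through the observed distribution and the regime alone. Substituting the definition of a Radon–Nikodym derivative gives a second formula.

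**Theorem 2 (Inverse probability weighting formula).** *Under Assumptions 1–5,*
$$
\mathbb E\{\nu(\bar Y_{\mathbb G})\}=\mathbb E\Big\{\frac{d\mathbb P_{\mathbb G}}{d\mathbb P}\,\nu(\bar Y)\Big\}.
$$

The weight vanishes for censored subjects, so the right side involves only observed quantities.

## 5 Understanding the Randomization Assumption

We first show that (3) does not identify the parameter by any formula.

**Proposition 1 (Failure of the printed condition).** *For every $p\in(0,1)$ there are two models with the same observed distribution, a static regime $\mathbb G$, and a function $\nu$ with the following properties. Both models satisfy Assumptions 1–4, have $A(0)=0$, and satisfy (3) in total variation form with*
$$
\varepsilon(t,\eta)=p\,e^{1-t}\min(\eta,1).
$$
*The parameter (1) equals $1/2$ in the first model and $(1-p)/(2-p)$ in the second.*

This also shows that the rate in (4) is sharp. Consider any requirement of the form $\int\varepsilon(t,\eta)\,dt\le\rho(\eta)$ for small $\eta$. If $\liminf\rho(\eta)/\eta=0$, it gives the rate in (4). Otherwise the models of Proposition 1 satisfy it for small $p$.

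**Proposition 2 (The remaining conditions).** *Theorem 1 becomes false after any one of these changes:*

- *(a) dropping $\varepsilon(0,\eta)\to0$;*
- *(b) dropping $d_{0-,0}=0$;*
- *(c) allowing the null set in (2) to depend on $\mathbb G'$.*

The corrected assumption still allows treatment-confounder feedback with arbitrary covariate paths.

**Example 1 (Dosing in response to a monitored signal).** Let $\Pi$ be a unit-rate Poisson process on $(0,\infty)^2$, independent of $W$. Generate the data forward in time from $(W,\Pi)$, with $A(t)$ counting the points $(s,x)$ of $\Pi$ such that $s\le t$ and $x\le\lambda(s-)$. Suppose the dosing rate $\lambda$ is bounded, càdlàg, $\mathscr F_t$-adapted, and zero after a fixed time. Then Assumption 5 holds in total variation form.

## 6 Related Work

### 6.1 Causal Inference for Non-Functional Longitudinal Data

The discrete-time formula is due to Robins (1986). Gill and Robins (2001) extended it to continuously distributed treatments and analyzed the null-set difficulties that underlie Proposition 2(c). Gill and Robins (2004) posed the problem for counting processes.

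Ryalen, Stensrud and Røysland (2026) proved a g-formula for marked point processes using compensators and a likelihood-ratio process. Ohlendorff et al. (2026) treated interventions at visits and related exchangeability to fine-grid randomization, adapting Zhang, Joffe and Small (2011). The two 2026 papers use single-world exchangeability conditions and concern point-process data. They do not cover general FLD, and Theorem 1 does not subsume their results.

### 6.2 Causal Inference for Functional Data

The partition framework and Assumptions 1–4 come from Ying (2022, 2024a, 2024b). Sun and Crawford (2022) take a different route through stochastic differential equations.

Proposition 1 uses a static regime, so it also applies to any static-regime statement that relies only on (3) to exclude confounding. We have not examined the proofs in Ying (2022, 2024b), and our argument uses no result from those papers.

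### 6.3 Proof Techniques

The ingredients of our proof are classical. Backward recursion for the outcome regression goes back to Robins (1986); see also Bang and Robins (2005). Summing the one-step changes of a value function is the idea behind the performance difference lemma of Kakade and Langford (2002). Stopping a predictable sum is the device of Lenglart (1977), and Kabanov, Liptser and Shiryaev (1986) bound variation distances by predictable quantities in the same spirit. Choosing a grid by averaging over its shifts is familiar from Doob (1953). Our contribution is their combination here, together with the corrected assumption and the counterexamples.

## 7 Discussion

### 7.1 Summary of the Paper

The g-computation formula of Ying (2024a) fails under its printed randomization condition and holds under Assumption 5. The proof is a single stopping inequality on a finite partition, followed by a passage to the limit. It does not construct a continuous-time likelihood ratio or a compensator. We make no claim about the doubly robust and semiparametric results of that preprint.

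### 7.2 Future Directions

- Assumption 1 is a hypothesis here, as it is in the original theorem. Convenient sufficient conditions would be useful.
- Example 1 concerns treatments that jump. It remains to determine when diffusion-valued treatments satisfy the weak form of Assumption 5.

## Appendix A. Proof of Theorem 1

After rescaling, assume $0\le\nu\le1$. Fix a partition $\Delta$, and write $\mathbb P_\Delta,\mathbb E_\Delta$ for probability and expectation under $\mathbb P_{\mathbb G,\Delta}$. For a kernel $k$, the notation $kM$ means the integral of $M$ against $k$.

**Step 1: a stopping inequality.** Let $v_j\{w,\bar a(t_j)\}$ be the mean of $\nu$ for a subject with $W=w$ who receives $\bar a$ through $t_j$ and follows $\mathbb G$ afterwards. That is, $v_K(w,\bar a)=\nu\{\bar Y_{\bar a}(w)\}$ and
$$
v_{j-1}\{w,\bar a(t_{j-1})\}=\int v_j\{w,\bar a(t_j)\}\,\mathbb G\{d\bar a(t_j)\mid\bar a(t_{j-1}),\bar L_{\bar a}(t_{j-1})\}, \tag{5}
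$$
with $\bar L_{\bar a}$ evaluated at $w$. Define
$$
M_j=\int v_j\{w,\bar A(t_j)\}\,\mathbb P(dw\mid\mathscr F_{t_j}),\qquad
N_j=\int v_j\{w,\bar A(t_j)\}\,\mathbb P(dw\mid\mathscr F_{t_{j-1}}).
$$
These are $[0,1]$-valued functions on the whole path space, so they can be evaluated under any law. Moreover, $M_{-1}=\mathbb E\{\nu(\bar Y_{\mathbb G,\Delta})\}$.

Under $\mathbb P_\Delta$, the sequence
$$
(X_0,\dots,X_{2K})=(M_{-1},N_0,M_0,\dots,N_{K-1},M_{K-1})
$$
is revealed one term at a time by the draws from $g_0,k_0,\dots,g_{K-1},k_{K-1}$. Its conditional mean increments $b_1,\dots,b_{2K}$ are, alternately,
$$
\alpha_j=g_jN_j-M_{j-1},\qquad\beta_j=k_jM_j-N_j.
$$
Put
$$
D_\Delta=|\nu(\bar Y)-M_{K-1}|+\sum_{j=0}^{K-1}(|\alpha_j|+|\beta_j|).
$$

For $\delta>0$, let $I_i=\mathbf 1(|b_1|+\dots+|b_i|\le\delta)$ and $X^*=X_0+\sum_iI_i(X_i-X_{i-1})$. The $I_i$ are nonincreasing, so $X^*$ is one of the $X_i$ and lies in $[0,1]$. Each $I_i$ is known before the $i$th draw, so
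$$
|\mathbb E_\Delta X^*-M_{-1}|=\Big|\mathbb E_\Delta\sum_iI_ib_i\Big|\le\delta.
$$
On $\{D_\Delta\le\delta\}$ we have $X^*=M_{K-1}$, which is within $\delta$ of $\nu(\bar Y)$. Hence
$$
\big|\mathbb E_\Delta\{\nu(\bar Y)\}-\mathbb E\{\nu(\bar Y_{\mathbb G,\Delta})\}\big|\le2\delta+\mathbb P_\Delta(D_\Delta>\delta). \tag{6}
$$

**Step 2: the terms of $D_\Delta$ under $\mathbb P$.** Put $V_j=v_j\{W,\bar A(t_j)\}$ and $\mathscr H_j=\mathscr F_{t_{j-1},t_j}$. Then $M_j=\mathbb E(V_j\mid\mathscr F_{t_j})$.

*Treatment draws.* By Fubini's theorem, consistency and (5), we have $g_jN_j=\mathbb E(V_{j-1}\mid\mathscr F_{t_{j-1}})$. Thus $\alpha_j=0$ almost surely.

*Covariate draws.* For each $\bar a$, the function $v_j\{\cdot,\bar a(t_j)\}$ has the form $\mu_{\mathbb G'}$. Since $\mathbb E(M_j\mid\mathscr H_j)=\int v_j\{w,\bar A(t_j)\}\,\mathbb P(dw\mid\mathscr H_j)$, the bound (2) gives
$$
|\mathbb E(M_j\mid\mathscr H_j)-N_j|\le d_{t_{j-1},t_j}. \tag{7}
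$$
Without censoring, the left side is $|\beta_j|$. In general, Bayes' rule and Assumption 4 give
$$
\mathbb P(C>t_j\mid\mathscr H_j)\,\{k_jM_j-\mathbb E(M_j\mid\mathscr H_j)\}=\operatorname{Cov}\{S(t_j),M_j\mid\mathscr H_j\}. \tag{8}
$$
For $j=0$, equations (7) and (8) show that $\beta_0=0$ almost surely.

For $j\ge1$, write $t=t_{j-1}$ and $\eta=t_j-t$, and set $S=1$ at negative times. Subtracting the $\mathscr H_j$-measurable variable $2S(t)-S(t-\eta)$ from $S(t_j)$ does not change the covariance. As $0\le M_j\le1$, the expected absolute value of (8) is therefore at most
$$
\gamma(t,\eta)=\mathbb E|S(t+\eta)-2S(t)+S(t-\eta)|.
$$
With $\varphi=\varepsilon+\gamma$, we obtain
$$
\mathbb E\{\mathbf 1(C=\infty)|\beta_j|\}\le\varphi(t_{j-1},t_j-t_{j-1}). \tag{9}
$$

*The last term.* We have
$$
\mathbb E|\nu(\bar Y)-M_{K-1}|\le\mathbb E\big|\nu(\bar Y)-\mathbb E\{\nu(\bar Y)\mid\mathscr F_{t_{K-1}}\}\big|+\mathbb E|\nu(\bar Y)-V_{K-1}|. \tag{10}
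$$
As $t_{K-1}\to\infty$, the first term tends to zero by martingale convergence. By consistency, $V_{K-1}$ averages $\nu$ over paths that agree with $\bar Y$ through $t_{K-1}$. So the second term tends to zero by continuity of $\nu$ and bounded convergence.

**Step 3: a good partition.** The function $\varphi$ also satisfies (4). Indeed, $\gamma(0,\eta)=\mathbb P(C\le\eta)\to0$, and
$$
\frac1\eta\int_0^\infty\gamma(t,\eta)\,dt\le\mathbb E\int_0^\infty|S'(s)-S'(s-\eta)|\,ds\to0.
$$
The convergence follows from continuity of translation in $L^1$ and bounded convergence, because $\int|S'|\le1$.

Choose $\eta_n\to0$ such that $r_n=\eta_n^{-1}\int_0^\infty\varphi(t,\eta_n)\,dt\to0$. The average of $\sum_{i\ge0}\varphi(u+i\eta_n,\eta_n)$ over $u\in(0,\eta_n)$ is $r_n$, so this sum is at most $r_n$ for some $u=u_n$. Let $\Delta_n$ consist of $0$, $\infty$, and the points $u_n+i\eta_n$ for $0\le i\le\lceil\eta_n^{-2}\rceil$. Then $|\Delta_n|\le\eta_n$, and (9) and (10) give
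$$
\mathbb E\{\mathbf 1(C=\infty)D_{\Delta_n}\}\le\varphi(0,u_n)+r_n+o(1)\to0.
$$

**Step 4: the limit.** By Markov's inequality, $\mathbb P(D_{\Delta_n}>\delta,\,C=\infty)\to0$. Positivity then gives $\mathbb P_{\mathbb G}(D_{\Delta_n}>\delta)\to0$, and Assumption 1 gives $\mathbb P_{\Delta_n}(D_{\Delta_n}>\delta)\to0$. Passing to the limit in (6), again by Assumption 1, yields
$$
\big|\mathbb E_{\mathbb G}\{\nu(\bar Y)\}-\mathbb E\{\nu(\bar Y_{\mathbb G})\}\big|\le2\delta.
$$
Since $\delta$ is arbitrary, the formula follows. In total variation form it holds for every bounded continuous $\nu$, so the two laws coincide. ∎

## Appendix B. Proofs for Section 5

In the counterexamples, $T=C=\infty$ and $L=Y$ has $\{0,1\}$-valued càdlàg paths. We take $\nu(\bar y)=\int_1^2y(t)\,dt$, which is bounded and continuous.

**Proof of Proposition 1.** Let $U\sim\mathrm{Bernoulli}(1/2)$, $B\sim\mathrm{Bernoulli}(p)$ and $\xi\sim\mathrm{Uniform}(0,1)$ be independent. In the first model, set
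$$
W=U,\qquad A(t)=UB\,\mathbf 1(t\ge\xi),\qquad Y_{\bar a}(t)=U\,\mathbf 1(t\ge1).
$$
Let $\mathbb G$ be "never treat." Treatment has no effect, so (1) equals $1/2$.

On any partition, the first block reaching time $1$ conditions on $UB=0$. Hence $\mathbb P_{\mathbb G,\Delta}=\mathbb P(\,\cdot\mid UB=0)$ for every $\Delta$. Assumptions 1–4 hold, and
$$
H_{\mathbb G}(0-)=\mathbb P(U=1\mid UB=0)=q:=\frac{1-p}{2-p}.
$$
Both possible counterfactual paths under $\mathbb G$ have positive observed probability, so Ying's full positivity holds as well.

For $t\ge1$, the variable $U$ is $\mathscr F_t$-measurable and the confounding error is zero. For $t<1$, the total variation error is $|Z|$, where
$$
Z=\mathbb P(U=1\mid\mathscr F_{t,t+\eta})-\mathbb P(U=1\mid\mathscr F_t).
$$
This variable has mean zero and is at most $1$. It is positive only if treatment starts in $(t,t+\eta]$, an event of probability at most $p\min(\eta,1)/2$. Therefore $\mathbb E|Z|=2\,\mathbb EZ^+\le p\min(\eta,1)<\varepsilon(t,\eta)$.

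In the second model, keep the law of $\bar A$, let $W\sim\mathrm{Bernoulli}(q)$ be independent of $\bar A$, and set
$$
Y_{\bar a}(t)=\mathbf 1(t\ge1)\max\{W,a(1)\}.
$$
In both models, $Y(1)=1$ for treated subjects and $Y(1)\sim\mathrm{Bernoulli}(q)$ for untreated subjects. The observed laws therefore agree.

All confounding errors now vanish. For $t<1$, both conditioning fields are generated by treatment alone, and for $t\ge1$ treatment no longer changes. Assumptions 1–4 hold as before, but (1) equals $q$. ∎

**Proof of Proposition 2.** For (a), use the first model above with $A(t)=UB\min(t,1)$. For (b), use it with $A(t)=UB$. The whole treatment path is $\mathscr F_t$-measurable for every $t>0$ in case (a), and for every $t\ge0$ in case (b). Only the dropped condition fails, and the two sides of the formula are still $1/2$ and $q$.

For (c), let $W$ be uniform on $(0,1)$, and set
$$
A(t)=W\mathbf 1(t\ge1),\qquad Y_{\bar a}(t)=\mathbf 1(t\ge1)\,\mathbf 1\{a(1)=W\}.
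$$
Every discrete regime chooses $a(1)$ independently of $W$, so $\mu_{\mathbb G'}(W)=0$ almost surely. Thus (2) holds with $d_{s,t}=0$ for each regime separately.

Let $\mathbb G$ assign a fresh uniform dose from time $1$ onward. Then $\mathbb P_{\mathbb G,\Delta}=\mathbb P$ and Assumptions 1–4 hold. However, $H_{\mathbb G}(0-)=1$, while (1) equals $0$. ∎

**Verification of Example 1.** Fix $t$. Let $A'$ agree with $A$ through $t$ and afterwards use the same Poisson points with the rate frozen at $\lambda(t)$. Given $\mathscr F_t$, the path $A'$ is independent of $W$. The expected number of points counted by exactly one of the two processes gives
$$
\mathbb P\{\bar A'(t+\eta)\ne\bar A(t+\eta)\}\le\kappa(t,\eta):=\mathbb E\int_t^{t+\eta}|\lambda(s)-\lambda(t)|\,ds.
$$

The expected total variation error is the distance between two laws: that of $(\bar L(t),\bar A(t+\eta),W)$, and the one obtained by redrawing $W$ from $\mathbb P(dw\mid\mathscr F_t)$. Replacing $A$ by $A'$ moves each law by at most $\kappa$ and makes them equal. We may therefore take $\varepsilon=2\kappa$ when $0\le\nu\le1$.

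By right-continuity, $\kappa(t,\eta)/\eta\to0$ for every $t$. This ratio is bounded and vanishes outside a fixed interval, so (4) follows by bounded convergence. Finally, $A(0)=0$ gives $d_{0-,0}=0$. ∎
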